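\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Extended Mean Field Games with Singular Controls:\\ A Direct Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Fu's existence theorems for extended mean field games in which the noise and the singular controls act additively. A strategy is taken to be a joint law of noise and controls. A relaxed equilibrium then comes from one application of Ky Fan's inequality, without any limit of approximating games. With finite fuel, the assumptions are Fu's. Without a fuel constraint, Fu's additional assumption cannot be satisfied as stated. We prove that theorem under weaker coercivity, monotonicity and continuity conditions, which hold in Fu's liquidation model.
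\end{abstract}

\section{Introduction}

A mean field game (MFG) describes a large symmetric population through one representative player \cite{HMC,LL}. She optimizes against a given law of the population, and an equilibrium is a law that her optimal behavior reproduces. For singular controls, the existence theory begins with Fu and Horst \cite{FH}. Later results cover submodular games \cite{DFFN}, stationary problems \cite{CS} and state-dependent jump impact \cite{DH}; see \cite{ACF} for a recent account of the literature. This paper concerns the \emph{extended} MFG of Fu \cite{Fu}, which involves the laws of the singular controls as well as those of the states:
\begin{equation}\label{MFG}
\left\{\begin{aligned}
1.&\ \text{Given }\mu=(\mu^{(1)},\dots,\mu^{(5)}),\text{ minimize }\E[\mathcal C]\text{ over }(u,Z^{(1)},Z^{(2)}),\text{ where }X_{0-}=0,\\
&\ dX^{(i)}_t=b^{(i)}(t,X^{(i)}_t,\mu^{(i)}_t)\,dt+dA^{(i)}_t+\sigma^{(i)}(t)\,dW^{(i)}_t,\quad i=1,2,\\
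&\ dX^{(3)}_t=b^{(3)}(t,X^{(3)}_t,u_t)\,dt+dA^{(3)}_t+l(t,u_t)\,\widetilde N(dt).\\
2.&\ \text{Find }\mu\text{ that consists of the laws of the optimal }Z^{(1)},Z^{(2)},X^{(1)},X^{(2)},X^{(3)}.
\end{aligned}\right.
\end{equation}
Here the $W^{(i)}$ are Brownian motions and $\widetilde N$ is a compensated Poisson process of intensity $\lambda_t$. The regular control $u$ takes values in a space $U$. The singular controls $Z^{(i)}$ are $\R^d$-valued and non-decreasing. With $\overline\mu^{(i)}_t$ the mean of $\mu^{(i)}_t$, they act through
\[
A^{(i)}=\kappa^{(i)}\overline\mu^{(i)}+\eta^{(i)}Z^{(i)}\quad(i=1,2),\qquad A^{(3)}=\alpha^{(1)}Z^{(1)}-\alpha^{(2)}Z^{(2)}.
\]
Given $h(x)=(h_1(x_1),\dots,h_d(x_d))$, put $H_j(y)=\int_0^yh_j(s)\,ds$ and $H(x)=\sum_jH_j(x_j)$. The realized cost is
\begin{equation}\label{cost}
\begin{aligned}
\mathcal C={}&\sum_{i=1}^2\Big(\int_0^Th(X^{(i)}_t)\cdot d(A^{(i)})^c_t+\sum_{0\le t\le T}\big(H(X^{(i)}_t)-H(X^{(i)}_{t-})\big)\Big)\\
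&+\int_0^Tf(t,X_t,\mu_t,u_t)\,dt+g(X_T,\mu_T),
\end{aligned}
\end{equation}
where the superscript $c$ denotes the continuous part.

The main results of \cite{Fu} assert that \eqref{MFG} has a relaxed solution, first under a fuel constraint $\|Z_T\|\le m$ and then without one. The proof follows Lacker \cite{Lacker}: it works with laws of states and controls, and combines Berge's maximum theorem with the Kakutani--Fan--Glicksberg theorem. Its obstacle is that $X^{(3)}$ is a sum of processes that may jump in opposite directions, so its laws need not be tight in the Skorokhod $M_1$ topology. Fu therefore solves a game with smoothed controls on a longer time interval, removes the smoothing by one limit, and removes the fuel constraint by another. Admissibility and optimality are proved again after each limit. The closest later work is that of Denkert and Horst \cite{DH}. Their model allows state-dependent volatility and jump impact, but has no Poisson noise and no regular control. They use parametrized paths and a limit of bounded-velocity games.

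We avoid these approximations by three observations. First, the state is a pathwise function of the noise and the controls, and the cost depends on it only through time integrals and the terminal value. Hence no tightness of the state is needed. Second, the admissible joint laws $P$ of noise and controls form a convex set that does not depend on $\mu$, and each $P$ explicitly determines its own mean field. Ky Fan's inequality applies to compact convex subsets of this set and requires only lower semicontinuity, so no set-valued map has to be studied. Third, without a fuel constraint we bound the $p$-th \emph{moment} of $Z_T$ instead of $Z_T$ itself. A large bound is not attained at the equilibrium, and it can then be dropped because the expected cost is affine in $P$.

The ingredients have earlier sources. Equilibria as joint laws go back to Mas-Colell \cite{MC}. Carmona, Delarue and Lacker \cite{CDL} work with a fixed compact convex set of laws of noise and regular controls. Convergence in measure in the time variable is used for singular controls in \cite{HS,LZ,DF}. Removing a slack truncation by convexity is a device of Arrow and Debreu \cite{AD}. From \cite{Fu} we take two ideas, namely rewriting the cost by It\^o's formula and comparing with the zero control, but we use no result of that paper. Our contribution is to combine these ideas so that both limits disappear.

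One point about the second theorem needs care. The inequalities in Fu's assumption $\mathcal A_7$ contradict one another, so that theorem is vacuous as stated. We prove it under a weaker assumption $\mathcal A_7'$, consisting of coercivity, monotonicity and continuity conditions that can be satisfied. Remark \ref{rem:A7} gives the exact relation between the two.

Section \ref{sec:motivation} presents two examples behind $\mathcal A_7'$. Section \ref{sec:setup} contains the model and the two theorems, which are proved in Sections \ref{sec:finite} and \ref{sec:general}. Two applications of It\^o's formula are carried out in the appendices.

\section{Motivation}\label{sec:motivation}

The first example should be covered by any result without a fuel constraint. The second shows that coercivity alone cannot suffice. In both, $d=1$ and the growth exponent is $p=2$.

\subsection{Portfolio Liquidation}\label{ex:liq}

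In the model of \cite[Section 2.1]{Fu}, $Z^{(1)}$ and $Z^{(2)}$ are cumulative purchases and sales, and $X^{(1)}$ and $X^{(2)}$ are the two spreads. The inventory is $\chi+X^{(3)}$, and $u$ is a dark pool order in a compact set $U\subset\R$. The coefficients are
\[
b^{(i)}=-\rho^{(i)}x^{(i)}\quad(i=1,2),\qquad b^{(3)}=\lambda_tu,\qquad l=u,\qquad h(y)=y,
\]
\[
f=\sum_{i=1}^2(x^{(i)}-S^{(i)}_t)^2+\lambda_t(\chi+x^{(3)})^2+\gamma_tu,\qquad g=\varrho\,(\chi+x^{(3)})^2,
\]
with $\alpha^{(i)}=1$, $\eta^{(i)}>0$, $\kappa^{(i)},\rho^{(i)},\varrho\ge0$ and bounded measurable $S^{(i)},\gamma,\lambda,\sigma^{(i)}$. The player and the population push each spread in the same direction, and wide spreads are expensive. Heavy trading by the others thus gives her no reason to trade heavily.

\subsection{A Coercive Game without Equilibrium}

Let all drifts vanish, together with $\sigma^{(i)}$, $l$, $f$ and $\kappa^{(i)}$. Take $\eta^{(i)}=\alpha^{(i)}=1$, $h(y)=2y$ and $g(x,\nu)=(x^{(1)}-2\overline\nu^{(1)}-2)^2$. Then
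\[
\mathcal C=(Z^{(1)}_T)^2+(Z^{(2)}_T)^2+\big(Z^{(1)}_T-2\overline\mu^{(1)}_T-2\big)^2 .
\]
Every unconstrained best response satisfies $Z^{(1)}_T=\overline\mu^{(1)}_T+1$, so there is no equilibrium.

\section{Extended MFGs and the Main Results}\label{sec:setup}

\textbf{Spaces.} Let $\mathcal D$ be the set of c\`adl\`ag paths $x:[0,T]\to\R^d$. We set $x_{0-}=0$, and Stieltjes integrals include both endpoints. For $m\in(0,\infty]$, let $\mathcal Z^m\subset\mathcal D$ consist of the paths whose components are non-negative, non-decreasing and at most $m$. Let $\mathcal U$ be the set of measures on $[0,T]\times U$ whose first marginal is Lebesgue measure. The canonical space $\Omega^m=\mathcal D^3\times\mathcal U\times(\mathcal Z^m)^2$ has coordinates $(X,Q,Z)$, and $\mathcal F_t$ is generated by $(X_s,Z_s)_{s\le t}$ and $1_{[0,t]}Q$.

\textbf{Norms.} We write $\|x\|$ for the maximum norm of a vector, and $\|x\|_T=\sup_t\|x_t\|$ for a path. Fix $p\ge1$, and let $\mathcal W_p$ be the Wasserstein distance. Put $|\nu|_p=\mathcal W_p(\nu,\delta_0)$ for $\nu\in\mathcal P_p(\R^d)$, and $|\nu|_p^p=\sum_i|\nu^{(i)}|_p^p$ for a tuple. A \emph{mean field} $\mu$ consists of two laws on $\mathcal Z^\infty$ and three laws on $\mathcal D$, under each of which $\|\cdot\|_T^p$ is integrable. Its time marginals are $\mu_t$, and $\|\mu\|=\sup_t|\mu_t|_p$.

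\textbf{Conventions.} The positive constants $c$ and $C$ may change between occurrences. Unless we say otherwise, they depend only on the coefficients, $p$, $d$ and $T$. We regard $b=(b^{(1)},b^{(2)},b^{(3)})$ as one function of $(t,x,\nu,u)\in[0,T]\times\R^{3d}\times\mathcal P_p(\R^d)^5\times U$, and put
\[
A=(A^{(1)},A^{(2)},A^{(3)}),\qquad B_t=\int_0^t\!\!\int_Ub(s,X_s,\mu_s,u)\,Q(ds,du).
\]
With $a^{(i)}=\sigma^{(i)}(\sigma^{(i)})^\top$, the generators of the three noises are
\begin{align*}
\mathcal G^{(i)}\phi(t,y,u)&=\tfrac12\operatorname{Tr}\big(a^{(i)}(t)D^2\phi(y)\big),\qquad i=1,2,\\
\mathcal G^{(3)}\phi(t,y,u)&=\lambda_t\big(\phi(y+l(t,u))-\phi(y)-\nabla\phi(y)\cdot l(t,u)\big).
\end{align*}
For a c\`adl\`ag process $Y$ we abbreviate
\[
\mathcal N^{\phi,i}_t(Y)=\phi(Y_t)-\int_0^t\!\!\int_U\mathcal G^{(i)}\phi(s,Y_s,u)\,Q(ds,du).
\]

\begin{definition}\label{def}
A probability measure $\mathbb P$ on $\Omega^m$ is a \emph{relaxed control} for the mean field $\mu$, written $\mathbb P\in\mathcal R^m(\mu)$, if $X_0=A_0$ a.s.\ and the following hold for every $\phi\in C_b^2(\R^d)$.
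\begin{enumerate}
\item For $i=1,2$ and $Y=X^{(i)}$, the process
\[
\mathcal M^{\phi,i}_t=\mathcal N^{\phi,i}_t(Y)-\int_0^t\nabla\phi(Y_{s-})\cdot d(A^{(i)}+B^{(i)})_s-\sum_{0\le s\le t}\big(\phi(Y_s)-\phi(Y_{s-})-\nabla\phi(Y_{s-})\cdot\Delta Y_s\big)
\]
is a continuous martingale.
\item For $Y=X^{(3)}-A^{(3)}$, the process $\mathcal M^{\phi,3}_t=\mathcal N^{\phi,3}_t(Y)-\int_0^t\nabla\phi(Y_s)\cdot dB^{(3)}_s$ is a martingale.
\end{enumerate}
Its cost is $J(\mathbb P;\mu)=\E^{\mathbb P}[\mathcal C]$, where $f$ in \eqref{cost} is now integrated against $Q(dt,du)$. We call $\mathbb P$ a \emph{relaxed solution} of \eqref{MFG} if it minimizes $J(\cdot\,;\mu)$ over $\mathcal R^m(\mu)$, where $\mu$ consists of the $\mathbb P$-laws of $Z^{(1)},Z^{(2)},X^{(1)},X^{(2)},X^{(3)}$.
\end{definition}

This is the solution concept of \cite[Section 3]{Fu}. We have made explicit the zero initial state and the left limit in the Stieltjes integral, both of which \eqref{MFG} requires. The standing assumptions are also those of \cite{Fu}.\footnote{We follow the version of \cite{Fu} in which $b^{(1)}$ and $b^{(2)}$ depend on the mean field. In the preprint of December 2020 they do not.}

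\begin{itemize}
\item[$\mathcal A_1$.] The drifts are measurable in $t$ and uniformly Lipschitz in $x$, and $b^{(3)}$ is continuous in $u$. Moreover $\|b^{(i)}(t,x,\nu)\|\le C(1+\|x\|+|\nu|_p)$ for $i=1,2$, and $\|b^{(3)}(t,x,u)\|\le C(1+\|x\|)$.
\item[$\mathcal A_2$.] Each $h_j$ is $C^1$, $g$ is continuous, and $f$ is measurable in $t$ and continuous in $(x,\nu,u)$. Measures carry the metric $\mathcal W_p$.
\item[$\mathcal A_3$.] $|h_j(y)|+|h_j'(y)|\le C(1+|y|^{p-1})$ and $|f|+|g|\le C(1+\|x\|^p+|\nu|_p^p)$.
\item[$\mathcal A_4$.] The functions $\sigma^{(i)}$, $\lambda>0$ and $l$ are bounded and measurable, and $l$ is continuous in $u$. The numbers $\alpha^{(i)},\kappa^{(i)},\eta^{(i)}$ are real, with $\kappa^{(i)}\eta^{(i)}\ge0$.
\item[$\mathcal A_5$.] On $\mathcal W_p$-bounded sets, $b^{(1)}$, $b^{(2)}$ and $f$ are $\mathcal W_p$-Lipschitz in $\nu$, uniformly in the other variables.
\item[$\mathcal A_6$.] The space $U$ is compact and metrizable.
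\end{itemize}

\begin{theorem}[Finite fuel]\label{thm:finite}
If $\mathcal A_1$--$\mathcal A_6$ hold and $0<m<\infty$, then \eqref{MFG} has a relaxed solution.
\end{theorem}

The second theorem uses two notions. For $1\le r\le p$, we say that the coefficients are \emph{$r$-continuous} if $b(t,\cdot)$, $f(t,\cdot)$ and $g$ are continuous along all sequences $(x^n,\nu^n,u^n)\to(x,\nu,u)$ in which $\nu^n$ converges in $\mathcal W_r$ and $\sup_n|\nu^n|_p<\infty$. By $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_5$, they are always $p$-continuous.

We call a function $\varphi(t,x,\nu,u)$ \emph{almost monotone} if there is a constant $C$ such that
\begin{equation}\label{mono}
\varphi(t,y,\nu,u)\le\varphi(t,x,\nu,u)+C\delta\,(\delta+\|x\|+|\nu|_p)^{p-1}
\end{equation}
whenever $\delta\ge1$ and $|y_k|\le|x_k|+\delta$ for all $3d$ coordinates $k$. Examples are $\|x\|^p$, $\|x^{(i)}\|^p$, any function independent of $x$, and any function bounded in modulus by $C(1+\|x\|+|\nu|_p)^{p-1}$. So are finite sums of these with bounded non-negative weights.

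\begin{theorem}[General singular controls]\label{thm:general}
Assume $\mathcal A_1$--$\mathcal A_6$ and the following.

\noindent$\mathcal A_7'$. We have $p>1$ and, for $i=1,2$ and $j=1,\dots,d$:
\begin{enumerate}
\item[(a)] $\eta^{(i)}=0$ implies $\alpha^{(i)}=0$;
\item[(b)] $\big|H_j(y)-c_0|y|^p\big|\le C(1+|y|)^{p-1}$ for some $c_0>0$;
\item[(c)] $|b^{(i)}_j(t,x,\nu)-b^{(i)}_j(t,y,\nu)|\le C(1+|x_j-y_j|)$ and $\eta^{(i)}b^{(i)}_j(t,0,\nu)\ge-C$;
\item[(d)] $f$, $g$ and $-h(x^{(i)})\cdot b^{(i)}(t,x^{(i)},\nu^{(i)})$ are almost monotone;
\item[(e)] the coefficients are $\bar p$-continuous for some $\bar p\in[1,p)$.
\end{enumerate}
Then \eqref{MFG} has a relaxed solution for $m=\infty$.
\end{theorem}

\begin{remark}\label{rem:A7}
(1) The model of Section \ref{ex:liq} satisfies $\mathcal A_1$--$\mathcal A_6$ and $\mathcal A_7'$. Indeed, each function in (d) is a non-negative combination of squared coordinates plus a term of linear growth, and the other conditions are immediate.

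(2) Theorem \ref{thm:finite} is \cite[Theorem 3.4]{Fu}, and Theorem \ref{thm:general} contains \cite[Theorem 3.5]{Fu}. The latter assumes a condition $\mathcal A_7$ in place of $\mathcal A_7'$. It requires that $p\ge2$, that $\eta^{(i)}$ and $\alpha^{(i)}$ vanish together, and that the continuity of $g$ and the Lipschitz bounds in $\mathcal A_5$ hold for the distance $\mathcal W_{\bar p}$, with $1<\bar p<p$. This gives (a) and (e). It also requires that, for one constant $C_4>0$, the five quantities
\begin{gather*}
H_j(y)-C_4|y|^p,\qquad b^{(i)}_j(t,x,\nu)-C_4(|x_j|+|\nu|_p),\\
\varphi-C_4(\|x\|^p+|\nu|_p^p)\quad\text{for }\varphi=-h(x)\cdot b^{(i)}(t,x,\nu),\ \ g(x,\nu),\ \ f(t,x,\nu,u)
\end{gather*}
lie in $[-C_4,C_4]$. The first bound gives (b), and the last three give (d). The second gives (c) when $\eta^{(i)}\ge0$, which is the sign used in the proof of \cite[Lemma 5.1]{Fu}.

(3) No case with $\eta^{(i)}<0$ is lost, because the five bounds never hold together. The first makes $H_j(y)\to\infty$ as $y\to\infty$, so there are $x_j>1$ with $h_j(x_j)>0$. At this point $x$, with $\nu=\delta_0$, the second gives $b_j^{(i)}>0$ for every $j$, and hence $-h\cdot b^{(i)}<0$. The third gives $-h\cdot b^{(i)}>0$. The proof of Theorem \ref{thm:general} makes no use of this contradiction.
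\end{remark}

\section{Equilibria under a Finite Fuel Constraint}\label{sec:finite}

Assumptions $\mathcal A_1$--$\mathcal A_6$ are in force from now on. Section \ref{sec:coord} replaces the state by the noise as a coordinate. Section \ref{sec:fan} applies Ky Fan's inequality in a form that serves both theorems.

\subsection{Change of Coordinates}\label{sec:coord}

Let $E$ be a second copy of $\Omega^\infty$, with its canonical filtration and with coordinates written $\omega=(M,Q,Z)$. A \emph{strategy} is a probability measure $P$ on $E$ under which $M_0=0$ and the bounded processes $\mathcal N^{\phi,i}(M^{(i)})$ are martingales, for $i=1,2,3$ and $\phi\in C_b^2(\R^d)$. The set $\mathcal S$ of strategies is convex and does not depend on a mean field. Let $\mathcal S^m$ be the subset on which $\|Z_T\|\le m$ a.s.

There is a strategy with $Z=0$: fix $u_0\in U$, take $W^{(1)},W^{(2)},\widetilde N$ independent, and let $Q=dt\,\delta_{u_0}(du)$, $M^{(i)}=\int\sigma^{(i)}dW^{(i)}$ and $M^{(3)}=\int l(s,u_0)\widetilde N(ds)$. Replacing $Z^{(1)}$ or $Z^{(2)}$ by $0$ turns any strategy into a strategy, since it only shrinks the filtration.

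Given a mean field $\mu$ and $\omega\in E$, Picard iteration yields a unique c\`adl\`ag solution $X=X^\mu(\omega)$ of
\begin{equation}\label{ode}
X_t=\int_0^t\!\!\int_Ub(s,X_s,\mu_s,u)\,Q(ds,du)+A_t+M_t ,
\end{equation}
and $X^\mu$ is adapted. With this $X$, define the pathwise cost
\[
\Gamma^\mu(\omega)=H(X^{(1)}_T)+H(X^{(2)}_T)+g(X_T,\mu_T)+\int_0^T\!\!\int_UF(t,X_t,\mu_t,u)\,Q(dt,du),
\]
where
\[
F(t,x,\nu,u)=f(t,x,\nu,u)-\sum_{i=1}^2\Big(h(x^{(i)})\cdot b^{(i)}(t,x^{(i)},\nu^{(i)})+\frac12\sum_{j=1}^da^{(i)}_{jj}(t)h_j'(x^{(i)}_j)\Big).
\]
Put $\xi=1+\|M\|_T$. Gronwall's inequality and the growth assumptions give
\begin{equation}\label{growth}
\|X^\mu\|_T\le C\big(\xi+\|Z_T\|+|\mu^{(1)}_T|_p+|\mu^{(2)}_T|_p\big),\qquad|\Gamma^\mu|\le C\big(\xi+\|Z_T\|+\|\mu\|\big)^p.
\end{equation}
The next two lemmas translate the game into these coordinates. They are proved in Appendices \ref{app:mart} and \ref{app:cost}.

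\begin{lemma}\label{lem:mart}
For every mean field $\mu$ and $m\in(0,\infty]$, the elements of $\mathcal R^m(\mu)$ are exactly the laws of $(X^\mu,Q,Z)$ under the strategies $P\in\mathcal S^m$. Moreover, for all $P\in\mathcal S$, all $y,\delta>0$ and all stopping times $\tau\le T$,
\begin{equation}\label{noise}
P(\xi\ge y)\le Ce^{-y},\qquad\E^P\|M_{(\tau+\delta)\wedge T}-M_\tau\|^2\le C\delta .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:cost}
Under $P\in\mathcal S$, the realized cost of $(X^\mu,Q,Z)$ is $\mathcal C=\Gamma^\mu-I_T$, where $I$ is a continuous local martingale with $I_0=0$ and $\langle I\rangle_T^{1/2}\le C(\xi+\|Z_T\|+\|\mu\|)^{p-1}$. If $\E^P\|Z_T\|^p<\infty$, then $\E^P[\mathcal C]=\E^P[\Gamma^\mu]$.
\end{lemma}

Equation \eqref{ode} involves $\mu$ only through $\mu^{(1)}$ and $\mu^{(2)}$. Hence a strategy $P$ with $\E^P\|Z_T\|^p<\infty$ determines its own mean field $\mu(P)$ in two steps. Take $\mu^{(1)},\mu^{(2)}$ to be the $P$-laws of $Z^{(1)},Z^{(2)}$. Then take $\mu^{(3)},\mu^{(4)},\mu^{(5)}$ to be the $P$-laws of the three resulting states. By \eqref{growth} and \eqref{noise}, this is a mean field, and
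\begin{equation}\label{mubound}
\|\mu(P)\|\le C\big(1+(\E^P\|Z_T\|^p)^{1/p}\big).
\end{equation}
The consistency condition in \eqref{MFG} now holds by construction. It remains to find a strategy $P$ that is optimal against $\mu(P)$.

\subsection{Application of Ky Fan's Inequality}\label{sec:fan}

Give the noise coordinates of $E$ the usual Skorokhod $J_1$ topology. Give $Q$ and the finite measures $dZ^{(i)}_j$ on $[0,T]$ the topology of weak convergence. Then $E$ is Polish with Borel $\sigma$-field $\mathcal F_T$. The space $\mathcal U$ is compact, and so is $\mathcal Z^m$ for $m<\infty$. Laws on $E$ carry the weak topology.

Let $\pi=dt+\delta_T$ on $[0,T]$. We use two standard facts about a convergent sequence $\omega^n=(M^n,Q^n,Z^n)\to\omega=(M,Q,Z)$.
\begin{itemize}
\item[(F1)] The paths $(M^n,Z^n)$ are uniformly bounded. They converge to $(M,Z)$ at $T$ and wherever $(M,Z)$ does not jump, hence $\pi$-a.e.
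\item[(F2)] Let $\psi^n$ and $\psi$ be uniformly bounded on $[0,T]\times U$, measurable in $s$ and continuous in $u$. Suppose that, for a.e.\ $s$, $\psi^n(s,u^n)\to\psi(s,u)$ whenever $u^n\to u$. Then $\int_0^t\int_U\psi^n\,dQ^n\to\int_0^t\int_U\psi\,dQ$ for every $t$.
\end{itemize}
To see (F2), note that $1_{[0,t]}\psi^n\to1_{[0,t]}\psi$ in $L^1([0,T];C(U))$, since $U$ is compact. The $Q^n$ are functionals of norm one on this space, and they converge to $Q$ on the dense subspace $C([0,T]\times U)$.

\begin{lemma}\label{lem:compact}
For every $R<\infty$, the set $\{P\in\mathcal S:\E^P\|Z_T\|^p\le R\}$ is compact.
\end{lemma}

\begin{proof}
The laws of $(Q,Z)$ are tight by Markov's inequality. Aldous's criterion \cite{Aldous} gives $J_1$-tightness whenever the supremum norms are tight and the increments over $[\tau,(\tau+\delta)\wedge T]$ tend to zero in probability as $\delta\to0$, uniformly in the law and the stopping time. So the laws of $M$ are tight by \eqref{noise}.

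Let $P$ be a limit of a sequence in the set. The moment bound and $M_0=0$ pass to $P$. Let $\mathbb T$ consist of $T$ and the times at which $(M,Z)$ has $P$-a.s.\ no jump; its complement is countable. Take $t_1,\dots,t_k\le s<t$ in $\mathbb T$. Let $\Psi$ be a bounded continuous function of $1_{[0,s]}Q$ and the values of $(M,Z)$ at $t_1,\dots,t_k$. Write $\mathcal N=\mathcal N^{\phi,i}(M^{(i)})$. By (F1) and (F2), the bounded function $(\mathcal N_t-\mathcal N_s)\Psi$ is continuous at $P$-almost every point, so its $P$-expectation is zero. Such $\Psi$ form an algebra that generates $\mathcal F_s$. Thus $\mathcal N$ is a $P$-martingale along $\mathbb T$. Being bounded and right-continuous, it is a martingale on $[0,T]$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let the coefficients be $r$-continuous. Suppose that $\omega^n\to\omega$, that $\sup_n\|\mu^n\|<\infty$, and that $\mu^n_t\to\mu_t$ in $\mathcal W_r$ for $\pi$-a.e.\ $t$. Then
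\[
X^{\mu^n}(\omega^n)\to X^\mu(\omega)\quad\pi\text{-a.e.},\qquad\Gamma^{\mu^n}(\omega^n)\to\Gamma^\mu(\omega).
\]
The first conclusion needs the convergence of only the first two components of $\mu^n$.
\end{lemma}

\begin{proof}
Write $X^n,A^n$ and $X,A$ for the corresponding paths, and put
\[
\varepsilon^n_t=\|A^n_t+M^n_t-A_t-M_t\|+\Big\|\int_0^t\!\!\int_Ub(s,X_s,\mu^n_s,u)\,dQ^n-\int_0^t\!\!\int_Ub(s,X_s,\mu_s,u)\,dQ\Big\|.
\]
Convergence in $\mathcal W_r$ implies convergence of means. So, by (F1) and (F2), the $\varepsilon^n$ are uniformly bounded and tend to zero $\pi$-a.e. Gronwall's inequality gives
\[
\|X^n_t-X_t\|\le\varepsilon^n_t+C\int_0^T\varepsilon^n_s\,ds\longrightarrow0\qquad\text{for $\pi$-a.e. }t.
\]
In particular, the terminal terms of $\Gamma$ converge. The $X^n$ are uniformly bounded, so the integral of $F$ converges by (F2).
\end{proof}

Ky Fan's inequality \cite{Fan} reads as follows. \emph{Let $\mathcal K$ be a non-empty compact convex subset of a Hausdorff topological vector space. Let $\Phi:\mathcal K\times\mathcal K\to\R$ be lower semicontinuous in its first variable, concave in its second, and zero on the diagonal. Then some $P^*\in\mathcal K$ satisfies $\Phi(P^*,P')\le0$ for all $P'\in\mathcal K$.} We use it in the space of finite signed measures on $E$, with the topology induced by $C_b(E)$.

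\begin{proposition}\label{prop:fan}
Let the coefficients be $r$-continuous, and let $\mathcal K\subset\mathcal S$ be non-empty, convex and compact. Suppose that
\begin{enumerate}
\item[(i)] $\sup_{P\in\mathcal K}\E^P\|Z_T\|^q<\infty$ for some $q\ge p$ with $q>r$;
\item[(ii)] there is a constant $C_{\mathcal K}$ such that $\Gamma^{\mu(P)}\ge-C_{\mathcal K}\,\xi^p$ holds $P$-a.s., for every $P\in\mathcal K$.
\end{enumerate}
Then there is $P^*\in\mathcal K$ that minimizes $P\mapsto\E^P[\Gamma^{\mu(P^*)}]$ over $\mathcal K$.
\end{proposition}

\begin{proof}
Set
\[
\Phi(P,P')=\E^{P}\big[\Gamma^{\mu(P)}\big]-\E^{P'}\big[\Gamma^{\mu(P)}\big].
\]
This is finite by \eqref{growth}, affine in $P'$ and zero on the diagonal. Only lower semicontinuity in $P$ has to be checked.

Let $P^n\to P$ in $\mathcal K$, and put $\mu^n=\mu(P^n)$ and $\mu=\mu(P)$. The $\|\mu^n\|$ are bounded by \eqref{mubound}. By Skorokhod's representation theorem, take random elements $\omega^n\to\omega$ a.s.\ with laws $P^n$ and $P$. By (F1) and Fubini's theorem, $Z_t(\omega^n)\to Z_t(\omega)$ a.s.\ for $\pi$-a.e.\ $t$. This convergence also holds in $L^r$, by (i). So the first two components of $\mu^n_t$ converge in $\mathcal W_r$ for $\pi$-a.e.\ $t$.

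Lemma \ref{lem:cont} now shows that, almost surely, $X^{\mu^n}(\omega^n)\to X^\mu(\omega)$ $\pi$-a.e. These states are bounded in $L^q$ by \eqref{growth}, so the same argument gives the convergence of the other three components. A second use of Lemma \ref{lem:cont} yields $\Gamma^{\mu^n}(\omega^n)\to\Gamma^\mu(\omega)$ a.s. The negative parts are uniformly integrable by (ii) and \eqref{noise}, so Fatou's lemma gives
\[
\liminf_n\E^{P^n}[\Gamma^{\mu^n}]\ge\E^P[\Gamma^\mu].
\]
Finally, $\Gamma^{\mu^n}\to\Gamma^\mu$ pointwise on $E$ by the same lemma. Hence $\E^{P'}[\Gamma^{\mu^n}]\to\E^{P'}[\Gamma^\mu]$ by \eqref{growth} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The set $\mathcal S^m$ is non-empty, convex and closed in $\mathcal S$, and hence compact by Lemma \ref{lem:compact}. Apply Proposition \ref{prop:fan} with $\mathcal K=\mathcal S^m$, $r=p$ and $q=p+1$. Condition (i) is clear, and (ii) follows from \eqref{growth} and \eqref{mubound}. By Lemmas \ref{lem:mart} and \ref{lem:cost}, the $P^*$-law of $(X^{\mu(P^*)},Q,Z)$ is a relaxed solution.
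\end{proof}

\section{Equilibria with General Singular Controls}\label{sec:general}

We now add assumption $\mathcal A_7'$. If $\eta^{(i)}=0$, then by (a) the player's own $Z^{(i)}$ affects neither her state nor her cost, and it may be replaced by $0$. It is therefore enough to consider strategies carried by the closed set
\[
E_0=\{\omega\in E:\ Z^{(i)}=0\text{ for each $i$ with }\eta^{(i)}=0\}.
\]
All the estimates we need come from one pathwise comparison with the zero control.

\begin{lemma}\label{lem:coercive}
For every mean field $\mu$ and every $\omega=(M,Q,Z)\in E_0$, with $\omega^0=(M,Q,0)$,
\begin{equation}\label{coercive}
\Gamma^\mu(\omega)\ge\Gamma^\mu(\omega^0)+c\|Z_T\|^p-C(1+\|\mu\|)^{p-1}\xi^p .
\end{equation}
\end{lemma}

\begin{proof}
Write $X=X^\mu(\omega)$ and $\widehat X=X^\mu(\omega^0)$.

\textbf{Step 1: comparison of the states.} We claim that, with $\delta=C\xi\ge1$,
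\begin{equation}\label{compare}
|\widehat X^{(i)}_{j,t}|+cZ^{(i)}_{j,t}\le|X^{(i)}_{j,t}|+\delta\quad(i=1,2),\qquad|\widehat X^{(3)}_{j,t}|\le\delta .
\end{equation}
The second bound follows from Gronwall's inequality. The first is trivial if $\eta^{(i)}=0$. Otherwise we may assume $\eta^{(i)}>0$ and $\kappa^{(i)}\ge0$, because (c) is invariant under changing the sign of $X^{(i)}$. We drop the index $i$.

Suppose that $v_t=\int_0^t\beta_s\,ds+k_t$, where $k\ge0$ is non-decreasing and $\beta\ge-L(|v|+\zeta)$ for constants $L,\zeta\ge0$. With $G_t=\exp(L\int_0^t\operatorname{sgn}v_s\,ds)$ we have $d(Gv)\ge G\,(dk-L\zeta\,dt)$, and so
\[
v_t\ge e^{-LT}k_t-LTe^{LT}\zeta .
\]
By (c), this applies to $v=X_j-\widehat X_j$ with $k=\eta Z_j$ and $\zeta=1$. It also applies to $v=\widehat X_j-M_j$ with $k=\kappa\overline\mu_j$ and $\zeta=\xi$. We obtain
\[
X_j\ge\widehat X_j+cZ_j-C,\qquad\widehat X_j\ge-C\xi .
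\]
The latter gives $|\widehat X_j|\le\widehat X_j+2C\xi$, and \eqref{compare} follows.

\textbf{Step 2: comparison of the costs.} Put $V=\delta+\|X\|_T+\|\mu\|$. By (d) and the bound on $h_j'$ in $\mathcal A_3$, both $F$ and $g$ are almost monotone. So, by \eqref{mono} and \eqref{compare}, replacing $X$ by $\widehat X$ raises each of them by at most $C\delta V^{p-1}$. For $i=1,2$, \eqref{compare} also gives
\[
|\widehat X^{(i)}_{j,T}|^p+(cZ^{(i)}_{j,T})^p\le\big(|X^{(i)}_{j,T}|+\delta\big)^p\le|X^{(i)}_{j,T}|^p+p\,\delta V^{p-1}.
\]
Using (b) for the terms $H_j$ and summing, we get
\[
\Gamma^\mu(\omega^0)+c\|Z_T\|^p\le\Gamma^\mu(\omega)+C\delta V^{p-1}.
\]
By \eqref{growth} and Young's inequality, $\delta V^{p-1}\le\varepsilon\|Z_T\|^p+C_\varepsilon(1+\|\mu\|)^{p-1}\xi^p$ for every $\varepsilon>0$. Taking $\varepsilon$ small proves \eqref{coercive}.
\end{proof}

Applying \eqref{growth} to $\omega^0$, we obtain in particular
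\begin{equation}\label{lower}
\Gamma^\mu\ge c\|Z_T\|^p-C(1+\|\mu\|)^p\xi^p\qquad\text{on }E_0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For $R>0$, the set
\[
\mathcal K=\{P\in\mathcal S:\ P(E_0)=1,\ \E^P\|Z_T\|^p\le R\}
\]
is non-empty and convex, and it is compact by Lemma \ref{lem:compact}. Proposition \ref{prop:fan} applies with $r=\bar p$ and $q=p$, since (ii) follows from \eqref{lower} and \eqref{mubound}. Let $P^*$ be the resulting strategy and $\mu^*=\mu(P^*)$.

\textbf{Step 1: the constraint is slack.} Put $y=(\E^{P^*}\|Z_T\|^p)^{1/p}$. The law of $\omega^0$ under $P^*$ belongs to $\mathcal K$. So the optimality of $P^*$, together with \eqref{coercive}, \eqref{mubound} and \eqref{noise}, gives
\[
0\ge\E^{P^*}\big[\Gamma^{\mu^*}(\omega)-\Gamma^{\mu^*}(\omega^0)\big]\ge cy^p-C(1+y)^{p-1}.
\]
The constants do not depend on $R$. Hence $y^p\le R_0$ for some $R_0$ independent of $R$, and we fix $R=R_0+1$.

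\textbf{Step 2: competitors with a finite $p$-th moment.} Let $P\in\mathcal S$ be carried by $E_0$, with $\E^P\|Z_T\|^p<\infty$. By Step 1, $(1-\varepsilon)P^*+\varepsilon P\in\mathcal K$ for small $\varepsilon>0$. Comparing $P^*$ with this mixture gives $\E^{P^*}[\Gamma^{\mu^*}]\le\E^P[\Gamma^{\mu^*}]$. By Lemma \ref{lem:cost}, $P$ costs at least as much as $P^*$.

\textbf{Step 3: the remaining competitors.} Let $P\in\mathcal S$ be carried by $E_0$, with $\E^P\|Z_T\|^p=\infty$. In this step, constants may depend on $\mu^*$. For $\theta=p/(2p-2)>1/2$, Lemma \ref{lem:cost} gives $\langle I\rangle_T^\theta\le C(\xi^p+\|Z_T\|^p)$. So \eqref{lower} yields, for small $\varepsilon>0$,
\[
\mathcal C=\Gamma^{\mu^*}-I_T\ge\frac c2\|Z_T\|^p-C\xi^p-\big(I_T-\varepsilon\langle I\rangle_T^\theta\big).
\]
By the Dambis--Dubins--Schwarz theorem, $I=W_{\langle I\rangle}$ for a Brownian motion $W$ on an extension of the space. The last bracket is therefore at most
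\[
\sup_{s\le1}W_s+\sum_{k\ge0}\Big(\sup_{s\le2^{k+1}}W_s-\varepsilon2^{k\theta}\Big)^+ .
\]
This is integrable, by the reflection principle and $\theta>1/2$. Hence $\E^P[\mathcal C]=+\infty$.

Thus $P^*$ is optimal against $\mu^*$ among all strategies. By Lemma \ref{lem:mart}, the $P^*$-law of $(X^{\mu^*},Q,Z)$ is a relaxed solution.
\end{proof}

\section{Conclusion}

With the noise as a coordinate, both existence theorems follow from Ky Fan's inequality on a fixed compact convex set. Opposite jumps cause no difficulty, since the state has to converge only almost everywhere and at the terminal time. The argument depends on the additive form of \eqref{ode}, and it does not cover the state-dependent volatility and jump impact of \cite{DH}.

\appendix

\section{Equivalence of the Martingale Problems}\label{app:mart}

We pass to the usual augmentation of the filtration, which does not affect the martingale property of adapted c\`adl\`ag processes. Consider an $\R^d$-valued local martingale starting at $0$. For $i=1,2$, call it a \emph{noise of type $i$} if it is continuous with covariation matrix $\int_0^\cdot a^{(i)}(s)\,ds$. Call it a \emph{noise of type $3$} if it is purely discontinuous and its jump measure is compensated by the image of $1_{\{l\ne0\}}\lambda_tQ(dt,du)$ under $(t,u)\mapsto(t,l(t,u))$.

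We use the standard description of semimartingale characteristics \cite[Theorems II.2.42 and II.2.34]{JS}, with a truncation function equal to the identity on the range of $l$. In our setting it says the following.
\begin{itemize}
\item[($*$)] Let $Y$ be adapted and c\`adl\`ag, let $D$ be adapted, continuous and of finite variation, and let $Y_0=D_0=0$. Then $\mathcal N^{\phi,i}(Y)-\int_0^\cdot\nabla\phi(Y_s)\cdot dD_s$ is a local martingale for all $\phi\in C^2_b(\R^d)$ if and only if $Y-D$ is a noise of type $i$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
The map $(M,Q,Z)\mapsto(X^\mu,Q,Z)$ is a bijection, with inverse given by $M=X-A-B$. Both directions are adapted, so we may identify the two filtered spaces. Then $M_0=0$ means $X_0=A_0$. By ($*$) with $D=0$, a law is a strategy if and only if each $M^{(i)}$ is a noise of type $i$. We show that Definition \ref{def} says the same.

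For $i=3$, apply ($*$) with $Y=X^{(3)}-A^{(3)}$ and $D=B^{(3)}$. The local martingale $\mathcal M^{\phi,3}-\phi(0)$ is a compensated sum of bounded jumps with bounded intensity, so it is a true martingale.

For $i=1,2$ we drop the index. Whenever $M$ is a continuous local martingale with $M_0=0$, It\^o's formula for $X=A+B+M$ gives
\begin{equation}\label{ito}
\mathcal M^\phi_t-\phi(0)-\int_0^t\nabla\phi(X_{s-})\cdot dM_s=\frac12\sum_{j,k}\int_0^t\partial_{jk}\phi(X_s)\big(d\langle M_j,M_k\rangle_s-a_{jk}(s)\,ds\big).
\end{equation}
If $M$ is a noise of type $i$, the right side vanishes, and $\mathcal M^\phi$ is a continuous martingale.

Conversely, suppose that every $\mathcal M^\phi$ is a continuous martingale and $M_0=0$. Let $\tau_n=\inf\{t:\|X_t\|>n\}$; on each path, $\tau_n=\infty$ for large $n$. If $\phi(y)=y_j$ for $\|y\|\le n+1$, then $\mathcal M^\phi=M_j$ at time $0$ and on $[0,\tau_n)$. Hence $M_j$ is continuous, the equality extends to $\tau_n\wedge T$, and $M_j$ is a local martingale. The left side of \eqref{ito} is then a continuous local martingale of finite variation starting at $0$, so both sides vanish. Taking $\phi(y)=y_jy_k$ for $\|y\|\le n+1$ gives $d\langle M_j,M_k\rangle=a_{jk}\,dt$.

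It remains to prove \eqref{noise}. The predictable brackets of the three noises are Lipschitz in time, with a constant that depends only on the coefficients. This gives the second bound. For the first, let $\phi(y)=e^{\pm y_j}$, so that $\mathcal G^{(i)}\phi\le C\phi$. Since the jumps are bounded, It\^o's formula shows that $e^{-Ct}\phi(M^{(i)}_t)$ is a positive supermartingale starting at $1$. The maximal inequality gives $P(\|M\|_T\ge y)\le6d\,e^{CT-y}$.
\end{proof}

\section{Pathwise Form of the Cost}\label{app:cost}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Fix $i\in\{1,2\}$ and drop the index. The function $H$ is $C^2$, with $H(0)=0$, gradient $h$ and diagonal Hessian. Since $M$ is a noise of type $i$, It\^o's formula gives
\begin{align*}
H(X_T)={}&\int_0^Th(X_t)\cdot dA^c_t+\sum_{0\le t\le T}\big(H(X_t)-H(X_{t-})\big)+\int_0^Th(X_{t-})\cdot dM_t\\
&+\int_0^T\Big(h(X_t)\cdot b(t,X_t,\mu_t)+\frac12\sum_ja_{jj}(t)h_j'(X_{j,t})\Big)dt .
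\end{align*}
Summing over $i$ yields $\mathcal C=\Gamma^\mu-I_T$ with $I=\sum_{i=1}^2\int_0^\cdot h(X^{(i)}_{t-})\cdot dM^{(i)}_t$. The bound on $\langle I\rangle_T$ follows from $\mathcal A_3$, $\mathcal A_4$ and \eqref{growth}. If $\E^P\|Z_T\|^p<\infty$, then $\Gamma^\mu$ and $\langle I\rangle_T^{1/2}$ are integrable, and $\E^P[I_T]=0$ by the Burkholder--Davis--Gundy inequality.
\end{proof}

\end{document}
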